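\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{AS}

\begin{document}

\title{Uncoded Swarming with Balanced Helpers Attains the Cut Bound for One Multicast Group in Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal swarming, nodes that do not want a file help to distribute it. The general stable schemes for this problem solve an NP-hard Steiner tree problem and assume fixed or stationary link capacities. We remove both requirements for one multicast group whose helpers are balanced, meaning that a helper's incoming capacity is at least its outgoing capacity, as with symmetric full-duplex links. Our main algorithm is online and centrally controlled, and it uses no coding. For any sequence of packet arrivals and link opportunities on $n$ nodes, each group member lacks at most $4(n+1)^3\sigma$ packets. Here $\sigma$ bounds the overload of every cut and the imbalance of every helper over any interval, as well as the number of transmissions in progress to a node. The algorithm needs no spare capacity and no knowledge of $\sigma$, and each decision takes time polynomial in $n$ and $\sigma$. With balanced helpers and bounded link capacities, it therefore keeps the backlog bounded whenever any scheme can, even one that uses network coding and knows the future. For fixed capacities, we show that a much simpler rule stabilizes the interior of the throughput region: grow each tree along the links with the most spare capacity. The constants proved for this second rule are exponential in $n$.
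\end{abstract}

\section{Introduction}
\label{sec:intro}

Swarming distributes content by cutting it into packets that the participants relay to one another. In \emph{universal swarming}, nodes outside the multicast group relay packets too. We call these nodes \emph{helpers}. Each packet then travels on a Steiner tree. Zheng, Cho and Xia \cite{ZCX13} showed that the whole throughput region can be stabilized by choosing a min-cost Steiner tree on every time slot, with virtual queue sizes as link costs. A $\gamma$-approximate choice guarantees a fraction $1/\gamma$ of the region.

That work leaves two difficulties. The first is the tree problem, which is NP-hard, as is computing the throughput itself \cite{JMS03}. The second is that the analysis is for fixed capacities. Its later extension \cite{SM18} also commits each packet to a tree at the source. If the network can change arbitrarily, a link of that tree may never appear again.

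Network coding avoids both difficulties and attains the \emph{cut bound}: the only limit on throughput is the capacity entering each set of nodes that contains a receiver \cite{ACLY00,HKM11}. Plain forwarding cannot do so in general. It can when the network is fixed and known and every helper is \emph{balanced}, that is, has at least as much incoming as outgoing capacity. This is a theorem of Bang-Jensen, Frank and Jackson \cite{BFJ95}, and it covers all networks of symmetric full-duplex links. The question of this paper is whether the theorem survives when the links are revealed one transmission at a time, by an adversary, with no capacity to spare.

A small example shows the obstacle. Receiver $1$ lacks only packet $a$, and receiver $2$ lacks only packet $b$. The source may send one packet to a helper, which will then meet one of the receivers. We do not know which one. The coded packet $a\oplus b$ serves either receiver, whereas an uncoded scheme has to guess. At full load, it seems that an adversary could make such errors accumulate forever.

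We show that it cannot. For one multicast group, Theorem \ref{thm:main} gives a centrally controlled online algorithm whose backlog is at most $4(n+1)^3\sigma$ on every input. The parameter $\sigma$, defined in Section \ref{sec:model}, measures cut overload, helper imbalance and transmissions in progress. Cut overload is a lower bound on the peak backlog of every scheme. So on any sequence of instantaneous two-way contacts, our peak backlog is within a factor $8(n+1)^3$ of the best coded scheme with full knowledge of the future. No trees are computed, and helpers never duplicate a packet.

The algorithm replaces the guess about the future by a response to the past. A helper keeps a stock of packets for every receiver, and each packet it sends out leaves behind a request for a replacement. Balance keeps the number of requests at a helper nearly constant, so the stock never runs out. What remains is to decide which request to pass upstream and which packet to put in the replacement. We make both choices so that every cut in danger gains a packet from every transmission that enters it. This is possible because a helper lies in such a cut only if a majority of its requests name receivers in that cut. Two cuts with different receivers cannot both have a majority.

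Our second result is for fixed capacities, again with one group and balanced helpers. It keeps the signaling and the regulators of \cite{ZCX13}, but replaces the Steiner tree computation by Prim's greedy procedure applied to the measured spare capacities. With a long enough measurement window, this stabilizes the interior of the throughput region (Theorem \ref{thm:greedy}).

Section \ref{sec:model} describes the model. Sections \ref{sec:requests} and \ref{sec:greedy} present and analyze the two algorithms. Section \ref{sec:limits} covers overhead and limits, Section \ref{sec:related} reviews related work, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:model}

The node set $V$ consists of a set $R$ of $r\ge2$ \emph{members} and a set $H$ of $h$ helpers. Let $n=r+h$.

\begin{assumption}\label{as:group}
There is one multicast group. Every packet originates at a member and is wanted by all members.
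\end{assumption}

With one source, this is an ordinary multicast session. Several sources are allowed, provided that they all belong to the group.

The input is a sequence of \emph{events}. Each is revealed only when it occurs, and may be chosen by an adversary who sees the state of the algorithm. There are two kinds.
\begin{itemize}
\item An \emph{arrival} places a new packet at a member.
\item An \emph{opportunity} $(x,y)$, with $x\ne y$, lets $x$ send to $y$ one packet that $x$ holds. The transmission finishes at a moment determined by the input, and $y$ holds the packet from then on.
\end{itemize}
The \emph{backlog} of a member is the number of packets that have arrived in the network and that the member does not hold.

\begin{assumption}\label{as:control}
Control information reaches a controller, and its decisions reach the nodes, without delay or loss and without using opportunities.
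\end{assumption}

A similar idealization of the control packets is made in \cite{ZCX13}. Both assumptions are in force throughout.

\subsection{The Cut Bound}

A \emph{cut} is a set $U\subseteq V$ that contains at least one member. An opportunity $(x,y)$ \emph{enters} a set $U$ if $x\notin U$ and $y\in U$. It \emph{leaves} $U$ if $x\in U$ and $y\notin U$. For an interval $I$ of consecutive events, let $d_I^-(U)$ and $d_I^+(U)$ count the opportunities that enter and leave $U$, and let $a_I(U)$ count the arrivals outside $U$.

\begin{definition}
For the input seen so far, let
\[
\sigma_{\rm cut}=\max_{I,\ \text{cuts }U}\bigl(a_I(U)-d_I^-(U)\bigr),\qquad
\sigma_{\rm bal}=\max_{I,\ y\in H}\bigl(d_I^+(\{y\})-d_I^-(\{y\})\bigr).
\]
The empty interval is allowed, and $\sigma_{\rm bal}=0$ if $H$ is empty. Let $\sigma_{\rm tr}$ be the largest number of opportunities into one node that have been unfinished at the same time. The \emph{burstiness} is $\sigma=\max\{\sigma_{\rm cut},\sigma_{\rm bal},\sigma_{\rm tr}\}$.
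\end{definition}

For comparison with coding, regard the packets as independent uniform symbols. A coded scheme may send any symbol that the sender can compute. Its control information is independent of the packet contents, and its backlog counts the packets that a member cannot decode. The following bound is standard.

\begin{lemma}\label{lem:cut}
Under any scheme, including a coded scheme that knows the whole input in advance, the peak backlog so far is at least $\sigma_{\rm cut}$.
\end{lemma}
\begin{IEEEproof}
Fix $I$ and $U$, and fix the contents of all packets except the $a_I(U)$ that arrive outside $U$ during $I$. At the end of $I$, everything known in $U$ is a function of at most $d_I^-(U)$ symbols. A member in $U$ can therefore decode at most that many of these packets.
\end{IEEEproof}

\subsection{Slotted Networks and the Throughput Region}

A slotted network has an integer capacity $c_e(k)$ for each link $e$ on each slot $k$. We list the opportunities of a slot in any order, followed by its arrivals, and let all its transmissions finish at the end of the slot.

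Write $\delta^-(U)$ and $\delta^+(U)$ for the links entering and leaving $U$, and $c(F)=\sum_{e\in F}c_e$. A capacity vector $c$ is \emph{balanced} if $c(\delta^-(\{y\}))\ge c(\delta^+(\{y\}))$ for every helper $y$. Nothing is required of the members. For a set $S\subseteq R$ of sources, define
\[
\Lambda(c)=\Bigl\{\lambda\in\mathbb{R}_+^S:\ \sum_{s\in S\setminus U}\lambda_s\le c(\delta^-(U))\text{ for every cut }U\Bigr\}.
\]
By Lemma \ref{lem:cut}, no scheme sustains a rate vector outside $\Lambda(c)$. For balanced $c$, this set is the throughput region, by \cite{BFJ95} or by Corollary \ref{cor:rate} below.

\section{Request Signaling and Forwarding Guided by Critical Cuts}
\label{sec:requests}

The algorithm runs in phases. A phase has a positive integer parameter $\theta$, which serves as a guess for the burstiness. Let $b$ be the largest backlog at the start of the phase, and put
\begin{equation}\label{eq:const}
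L=(4n+1)\theta,\qquad \alpha=h(L+2\theta)+\theta,\qquad M=b+r\alpha+n^2\theta .
\end{equation}

\subsection{Requests and Tokens}

Every helper keeps a \emph{pool} of requests. A request either names a member or is \emph{blank}. For each member $t$, the helper also keeps a queue of \emph{tokens} addressed to $t$. A token either carries one packet or is empty. A token in transit to a helper is counted in that helper's queue, but cannot be forwarded until it has arrived. At the start of a phase, each pool has $L$ blank requests and each queue has $L+2\theta$ empty tokens.

An opportunity $(x,y)$ is used in two steps.
\begin{enumerate}
\item \emph{Node $y$ hands a request to $x$.} If $y$ is a member, the request names $y$. If $y$ is a helper, it removes a request from its pool, and then adds a blank one if fewer than $L$ remain.
\item \emph{Node $x$ answers.} A helper adds the request to its pool, and a member discards it. If the request is blank, nothing is sent. If it names $t$, then $x$ sends $y$ a token addressed to $t$. A helper takes this token from its queue for $t$. A member creates a new token, which is empty or carries a copy of a packet it holds.
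\end{enumerate}
Requests thus move against the direction of the links, and tokens move along it. A token addressed to $t$ is only ever sent to a helper or to $t$.

Let $w_y(U)$ be the number of requests in the pool of $y$ that name a member in $U$. The two steps keep the queue for $t$ at helper $y$ at length
\begin{equation}\label{eq:stock}
L+2\theta-w_y(\{t\}).
\end{equation}

\subsection{Critical Cuts and the Selection Rules}

A packet is \emph{promised} to member $t$ if $t$ holds it or a token addressed to $t$ carries it. Let $Z(U)$ be the number of packets that have arrived and are promised to no member in $U$. Define the \emph{excess}
\begin{equation}\label{eq:f}
f(U)=Z(U)-\sum_{y\in H\setminus U}w_y(U)+\alpha|U\cap R|-L|U\cap H|+\theta|U|^2-M .
\end{equation}
Only the first two terms change during a phase. They count what $U$ still needs, less the requests that it has placed outside. A cut $U$ is \emph{critical} if $f(U)\ge0$.

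The two steps above leave two choices open. Both are made from the critical cuts as they stand just before the opportunity $(x,y)$.

\emph{Request rule} (for a helper $y$). If $(x,y)$ enters a critical cut, let $A$ be the smallest one that it enters, and hand over a request that names a member in $A$. Otherwise, if it leaves a critical cut, let $B$ be the largest one that it leaves, and hand over a request that does not name a member in $B$. In the remaining case, hand over any request.

\emph{Packet rule} (for a member $x$ whose request names $t$). If some critical cut contains $t$ but not $x$, let $D$ be the largest such cut, and send a packet that is promised to no member in $D$. Otherwise, the token may be empty or carry any packet held by $x$.

\subsection{Phases}

The state is \emph{regular} if
\begin{enumerate}
\item[(i)] $f(U)<\theta$ for every cut $U$;
\item[(ii)] every pool has fewer than $L+\theta$ requests;
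\item[(iii)] fewer than $\theta$ opportunities into each node are unfinished.
\end{enumerate}
The first phase has $\theta=1$. When an event leaves the state irregular, the helpers discard their pools and tokens, including tokens in transit to them, and a new phase begins with $\theta$ doubled. Members keep all their packets, so no packet is lost.

Every phase starts in a regular state. Indeed, $Z(U)\le b$ gives $f(U)\le0$ for every cut, and the pools have size $L$. The number of unfinished opportunities into a node grows by at most one per event, so it is at most the previous value of $\theta$. Hence every event is processed from a regular state.

\subsection{Stability Analysis}

\subsubsection{Structure of the Critical Cuts}

We first show that the rules can always be followed. In Lemmas \ref{lem:major}--\ref{lem:fresh}, the state is regular.

\begin{lemma}\label{lem:major}
Let $U$ be a critical cut and $y$ a helper. If $y\in U$, more than half of the requests at $y$ name members in $U$. If $y\notin U$, some request at $y$ does not name a member in $U$.
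\end{lemma}
\begin{IEEEproof}
For any cut $X$ that omits $y$, definition \eqref{eq:f} gives
\[
f(X\cup\{y\})-f(X)=w_y(X)-L+\theta(2|X|+1).
\]
If $y\in U$, take $X=U\setminus\{y\}$. The left side exceeds $-\theta$ by (i), so
\[
w_y(U)>L-2\theta|U|\ge(2n+1)\theta=(L+\theta)/2 .
\]
By (ii), this is more than half of the pool. If $y\notin U$, take $X=U$. The left side is less than $\theta$, so $w_y(U)<L$. The pool has at least $L$ requests.
\end{IEEEproof}

\begin{lemma}\label{lem:laminar}
Any two critical cuts are nested or disjoint.
\end{lemma}
\begin{IEEEproof}
The function $Z$ is a constant minus a coverage function, so it is supermodular. The sum in \eqref{eq:f} counts the arcs entering $U$ in the digraph that has an arc $(y,t)$ for each request at $y$ naming $t$. It is therefore submodular. It follows that, for all sets $A$ and $B$,
\begin{equation}\label{eq:super}
f(A\cup B)+f(A\cap B)\ge f(A)+f(B)+2\theta\,|A\setminus B|\,|B\setminus A| .
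\end{equation}
Suppose that critical cuts $A$ and $B$ intersect and are not nested. If they share a member, then $A\cap B$ and $A\cup B$ are cuts. The right side of \eqref{eq:super} is at least $2\theta$, which contradicts (i). Otherwise they share a helper $y$ but no member. Lemma \ref{lem:major} then gives two disjoint majorities in the pool of $y$, which is impossible.
\end{IEEEproof}

In particular, the critical cuts containing a given node form a chain. So the cuts $A$, $B$ and $D$ in the rules are well defined, and Lemma \ref{lem:major} supplies the required request. A helper can always answer: by \eqref{eq:stock} and (ii) each of its queues has more than $\theta$ tokens, and by (iii) fewer than $\theta$ are still in transit.

For the packet rule, put $W(t)=\sum_{y\in H}w_y(\{t\})$. A packet that is promised to $t$ but not held by $t$ lies in a helper's queue or is in transit to $t$. By \eqref{eq:stock} and (iii), the number of such packets is at most
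\begin{equation}\label{eq:flight}
h(L+2\theta)-W(t)+\theta=\alpha-W(t).
\end{equation}

\begin{lemma}\label{lem:fresh}
If $U$ is a critical cut and $x$ is a member outside $U$, then $x$ holds a packet that is promised to no member in $U$.
\end{lemma}
\begin{IEEEproof}
Let $F$ be the number of packets promised to $x$ and to no member in $U$. Then
\[
\theta>f(U\cup\{x\})-f(U)=-F-\sum_{y\in H\setminus U}w_y(\{x\})+\alpha+\theta(2|U|+1).
\]
Hence $F>\alpha-W(x)$. By \eqref{eq:flight}, $x$ holds at least one of these $F$ packets.
\end{IEEEproof}

\subsubsection{Stability of the Excess}

The next lemma says that no opportunity entering a critical cut is wasted.

\begin{lemma}\label{lem:step}
Let $U$ be a cut. An opportunity increases $f(U)$ by at most one. If $U$ is critical, the opportunity decreases $f(U)$ by one when it enters $U$, and leaves $f(U)$ unchanged otherwise.
\end{lemma}
\begin{IEEEproof}
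Consider the opportunity $(x,y)$. If its request does not name a member in $U$, then $f(U)$ does not change.

Suppose that the request names $t\in U$. Step 1 raises $f(U)$ by one if $y\notin U$, since $y$ is then a helper, and has no effect if $y\in U$. Step 2 never raises $f(U)$. This proves the first assertion. If $x\in U$, step 2 has no effect, because a member in $U$ can only send a packet that is already promised to itself. If $x$ is a helper outside $U$, step 2 lowers $f(U)$ by one. The same holds if $x$ is a member outside $U$ and $U$ is critical, because then $U\subseteq D$ in the packet rule. So, for a critical cut $U$ containing $t$, the change is
\begin{equation}\label{eq:change}
\mathbf 1[y\notin U]-\mathbf 1[x\notin U].
\end{equation}
This is zero when $x$ and $y$ are on the same side of $U$.

It remains to check that the request names a member in every critical cut that $(x,y)$ enters, and in none that it leaves. This is clear if $y$ is a member. Let $y$ be a helper.

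If $(x,y)$ enters a critical cut, the request names a member of the smallest such cut $A$, which is contained in all the others. A critical cut that $(x,y)$ leaves contains $x$ and omits $y$. It is not nested with $A$, so it is disjoint from $A$ by Lemma \ref{lem:laminar}. If $(x,y)$ enters no critical cut, the request avoids the largest critical cut that it leaves, and hence all of them.
\end{IEEEproof}

\begin{lemma}\label{lem:phase}
A phase can end only if $\theta\le\sigma$.
\end{lemma}
\begin{IEEEproof}
Give each cut $U$ a virtual queue $q_U$, initially zero. An arrival outside $U$ adds one to it, and an opportunity entering $U$ replaces it by $[q_U-1]_+$. Then $q_U$ is the maximum of $a_I(U)-d_I^-(U)$ over the intervals ending at the current event, so $q_U\le\sigma_{\rm cut}$.

We claim that $f(U)\le q_U$ throughout the phase, including just after its last event. At the start, $f(U)\le0$. An arrival changes the two sides equally. At an opportunity, Lemma \ref{lem:step} preserves the inequality if $U$ is critical. If $U$ is not critical, then $f(U)\le-1$ before the opportunity and $f(U)\le0$ after it. This proves the claim. Thus (i) can fail only if $\theta\le\sigma_{\rm cut}$.

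The pool size of a helper, less $L$, follows the same kind of recursion. An outgoing opportunity adds one, and an incoming opportunity subtracts one unless the value is zero. So the value is at most $\sigma_{\rm bal}$, and (ii) can fail only if $\theta\le\sigma_{\rm bal}$. Finally, (iii) can fail only if $\theta\le\sigma_{\rm tr}$.
\end{IEEEproof}

\subsubsection{Stability of the Real Backlog}

\begin{theorem}\label{thm:main}
Assume AS \ref{as:group} and AS \ref{as:control}. On every input and at every time, the backlog of each member is at most
\[
4\bigl(rh(4n+3)+r+n^2\bigr)\sigma\ \le\ 4(n+1)^3\sigma ,
\]
where $\sigma$ is the burstiness of the input so far. Each helper stores at most $2r(4n+3)\sigma$ packets.
\end{theorem}
\begin{IEEEproof}
If $\sigma=0$, no packet has arrived. So let $\sigma\ge1$. In a regular state, \eqref{eq:flight} and (i) show that the backlog of member $t$ is at most
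\[
Z(\{t\})+\alpha-W(t)=f(\{t\})-\theta+M<M .
\]
One event adds at most one to a backlog. Hence all backlogs are at most $M$ during the phase and at its end.

By \eqref{eq:const}, $M=b+C\theta$, where $C=rh(4n+3)+r+n^2$. By induction on the phases, the backlog is at most $C$ times the sum of the values of $\theta$ used so far. Lemma \ref{lem:phase} shows that the current value is at most $2\sigma$, so the sum is less than $4\sigma$. Since $rh\le n^2/4$, we have $C\le(n+1)^3$. By \eqref{eq:stock}, a helper has at most $r(L+2\theta)\le 2r(4n+3)\sigma$ tokens.
\end{IEEEproof}

A \emph{two-way contact} is a pair of consecutive opportunities $(x,y)$ and $(y,x)$ that finish before any further event.

\begin{corollary}\label{cor:comp}
Let $B^*$ be the peak backlog so far of any scheme on the same input. That scheme may use coding and know the future.
\begin{enumerate}
\item If all opportunities come in two-way contacts, our backlog is at most $8(n+1)^3B^*$.
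\item In a slotted network whose capacities are at most $c_{\max}$ and are balanced on every slot, our backlog is at most $4(n+1)^3\max\{B^*,2nc_{\max}\}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Lemma \ref{lem:cut}, $\sigma_{\rm cut}\le B^*$, and $\sigma_{\rm cut}\ge1$ once a packet has arrived. An interval can gain imbalance only from the incomplete contacts or slots at its two ends. So $\sigma_{\rm bal}$ and $\sigma_{\rm tr}$ are at most $2$ in the first case, and at most $2nc_{\max}$ in the second.
\end{IEEEproof}

Balance on average is enough for rate stability.

\begin{corollary}\label{cor:rate}
In a slotted network, suppose that the time averages of the capacities and arrivals converge to $c$ and $\lambda$, that $c$ is balanced, and that $\lambda\in\Lambda(c)$. Then every backlog after $k$ slots is $o(k)$.
\end{corollary}
\begin{IEEEproof}
Over the first $k$ slots, each cumulative count is uniformly within $o(k)$ of its linear trend. So the count in any interval is within $o(k)$ of the rate times the length, and the count in a single slot is $o(k)$. The hypotheses on $c$ and $\lambda$ then give $\sigma=o(k)$.
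\end{IEEEproof}

\noindent{\bf Remark:} Corollary \ref{cor:rate} includes the boundary of $\Lambda(c)$ and assumes no independence. The algorithm knows neither $c$ nor $\lambda$.

\section{Greedy Tree Scheduling for Fixed Capacities}
\label{sec:greedy}

The first algorithm tracks which members hold which packets. When the capacities are fixed, one counter per link suffices. In this section the network has $m$ links and a fixed balanced capacity vector $c$. As in \cite{ZCX13}, amounts of traffic need not be integers.

\subsection{Source Regulation and Tree Selection}

Each source $s\in S$ has a regulator that releases at most $\nu_s>0$ packets per slot. Put $\nu=\sum_s\nu_s$. On slot $k$, source $s$ chooses a tree $T_s(k)$ and signals the rate $\nu_s$ along it. Each link keeps a moving average of the signaled load $u_e(k)=\sum_{s:\,e\in T_s(k)}\nu_s$:
\begin{equation}\label{eq:avg}
\ell_e(0)=0,\qquad \ell_e(k+1)=(1-\eta)\ell_e(k)+\eta\,u_e(k).
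\end{equation}

The tree is grown from $s$. Among the links from a reached node to an unreached node, add one with the largest spare capacity $c_e-\ell_e(k)$, breaking ties arbitrarily. Stop when all members are reached, and then delete helper leaves until none remains. This takes $O(m\log n)$ time. All sources use the same values $\ell_e(k)$.

\subsection{Stability Analysis}

Call a cut \emph{proper} if it omits a source.

\begin{lemma}\label{lem:greedy}
Let $c$ be balanced, and suppose that for some $\epsilon>0$
\begin{equation}\label{eq:slack}
\sum_{s\in S\setminus U}\nu_s+\epsilon\le c(\delta^-(U))\quad\text{for every proper cut }U .
\end{equation}
If $0<\eta\le\min\bigl\{1,\ \epsilon/\bigl(2m\nu(2m+5)^{n-2}\bigr)\bigr\}$, then for every link $e$ and all $k_0\le k_1$,
\begin{equation}\label{eq:load}
\sum_{k=k_0}^{k_1}u_e(k)\le(k_1-k_0+1)\,c_e+c_e/\eta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
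See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:greedy}
Assume AS \ref{as:group} and AS \ref{as:control}, and let $c$ be fixed and balanced. Suppose that, given the past, the arrivals at source $s$ on each slot have mean $\lambda_s$ and a uniformly bounded second moment. Let $\lambda$ be in the interior of $\Lambda(c)$. Choose $\nu_s>\lambda_s$ and $\epsilon>0$ satisfying \eqref{eq:slack}, and choose $\eta$ as in Lemma \ref{lem:greedy}. If links give priority to packets with smaller hop count, then all link queues are bounded, and every regulator queue has a finite time-average mean.
\end{theorem}
\begin{IEEEproof}
Such $\nu_s$ and $\epsilon$ exist because $\lambda$ is an interior point. The square of a regulator queue $p_s$ has conditional drift at most a constant minus $2(\nu_s-\lambda_s)p_s$. Summing over time bounds the time-average mean.

For the link queues we use the following fact, which is proved by induction on the hop count in \cite[Appendix A]{ZCX13}. Suppose that there is a constant $K$ such that, for every link $e$ and every $\tau$ consecutive slots, at most $\tau c_e+K$ packets are released onto trees containing $e$. Then, under hop-count priority and from an empty start, all link queues are bounded. The released traffic is at most the signaled traffic, so \eqref{eq:load} verifies this hypothesis.
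\end{IEEEproof}

\noindent{\bf Remark:} The proof uses no approximation guarantee for the trees. In the simulations of \cite{ZCX13}, a suboptimal tree algorithm came close to the full rate. Theorem \ref{thm:greedy} gives a rule and a class of networks for which such behavior is guaranteed.

\section{Overhead and Limits}
\label{sec:limits}

\subsection{Computation in the First Algorithm}

\begin{proposition}\label{prop:time}
The algorithm of Section \ref{sec:requests} processes each event in time polynomial in $n$ and $\sigma$.
\end{proposition}
\begin{IEEEproof}
Packets held by all members do not affect the excess of a cut. By Theorem \ref{thm:main}, there are at most $4r(n+1)^3\sigma$ other packets, so $f$ can be evaluated in polynomial time. By \eqref{eq:super}, $f$ is supermodular. We can therefore maximize it over the cuts that contain one given set and avoid another, by one submodular minimization \cite{GLS81} for each choice of a member in the cut. This tests (i), and it tests whether such a critical cut exists.

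These tests identify the cuts in the rules. A node $z$ lies in $A$ exactly when no critical cut contains $y$ and avoids $x$ and $z$. It lies in $B$ exactly when some critical cut contains $x$ and $z$ and avoids $y$. The cut $D$ is found in the same way as $B$.
\end{IEEEproof}

\subsection{Two Examples}

The factor multiplying $\sigma$ in Theorem \ref{thm:main} cannot be less than $n-1$, even with coding. Take a path $1,\dots,n$ whose ends are members, and an integer $\sigma\ge2$. In each round, $\sigma$ packets arrive at node $1$. Then, for $i=n-1,\dots,1$ in this order, nodes $i$ and $i+1$ have $\sigma$ two-way contacts. Every cut omitting node $1$ is entered at least $\sigma$ times per round, so the burstiness is $\sigma$. Information advances only one hop per round. Just after the arrivals of round $n-1$, node $n$ lacks $(n-1)\sigma$ packets.

Balance cannot be relaxed to balance within a factor $1+\delta$, for any $\delta>0$. In a standard example from network coding, a source feeds three helpers, and each pair of helpers feeds its own receiver. All these links have unit capacity. The cut bound is $2$. An uncoded packet must enter two helpers in order to reach all three receivers, so forwarding achieves at most $3/2$. Now join each helper to a new private helper by two opposite links of capacity $\lceil1/\delta\rceil$. Neither bound changes, and every helper's outgoing capacity is at most $1+\delta$ times its incoming capacity.

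\section{Related Work}
\label{sec:related}

For a fixed network without helpers, Edmonds \cite{Edm73} proved that trees attain the cut bound, and Lov\'asz \cite{Lov76} gave a proof by uncrossing tight cuts. Bang-Jensen, Frank and Jackson \cite{BFJ95} extended the theorem to balanced helpers. Their method is splitting off, which joins a link entering a helper to a link leaving it. It is also used to build schedules for collective communication \cite{ForestColl}. These constructions need the whole network in advance. Passing a request upstream is an online form of splitting off, and the two cases of Lemma \ref{lem:laminar} follow the two cases of the classical uncrossing argument. Replacing each token after its use is the base-stock policy of inventory control.

Among dynamic uncoded schemes, \cite{ZCX13} and the Universal Max-Weight policy \cite{SM18} allow arbitrary helpers and many groups. They need min-cost Steiner trees or, in the second algorithm of \cite{ZCX13}, a random search for them. Massouli\'e et al.\ \cite{MTGR07} proved that forwarding a random useful packet is rate-optimal with fixed link capacities and no helpers. Their analysis uses the number of packets missing from each node set, as does ours. Sinha, Paschos and Modiano \cite{SPM16} treat broadcast with a queue for each node set. Sinha, Tassiulas and Modiano \cite{STM16} treat broadcast on acyclic networks with stationary link states. Token forwarding to all nodes of an adversarial, always-connected network is studied in \cite{AALPR16}. With network coding, throughput-optimal multicast in time-varying networks is known \cite{HV09,HKM11}.

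The closest results in adversarial queueing are those of Awerbuch et al.\ \cite{ABBS01} and of Anshelevich, Kempe and Kleinberg \cite{AKK08}. They prove stability at full load in changing networks for traffic with a single destination. We borrow from \cite{AKK08} the idea of an invariant for every node set, with a threshold that depends on the size of the set. We know of no earlier uncoded scheme for multicast with helpers that has a polynomial backlog bound under the cut condition in arbitrarily changing networks.

Theorem \ref{thm:greedy} is related to greedy packing of undirected spanning trees \cite{Tho07}. There each greedy tree has minimum cost, which is not true of our directed Steiner trees. Our argument is closer to the local pooling analysis of longest-queue-first scheduling \cite{DW06}.

\section{Conclusions and Discussions}
\label{sec:conclusion}

For one multicast group with balanced helpers, attaining the cut bound requires neither Steiner trees nor coding, even when the network changes adversarially and has no spare capacity. Under central control, the backlog is at most $4(n+1)^3$ times the burstiness. When the capacities are fixed, greedy trees stabilize the interior of the same region.

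Several questions remain. The best factor in Theorem \ref{thm:main} lies between order $n$ and order $n^3$. That theorem bounds how many packets a member lacks, and does not bound the delay of a particular packet. We have not analyzed delayed control information. For the greedy rule, our proof needs an averaging window $1/\eta$ that is exponential in $n$, and we do not know whether a polynomial window suffices. Finally, Theorem \ref{thm:main} applies to each of several groups once the two-way contacts have been divided among them, but it does not say how to divide them.

\appendices
\section{Proof of Lemma \ref{lem:greedy}}

Put $z_e(k)=(c_e-\ell_e(k))/\eta$, and call it the \emph{credit} of link $e$. The tree rule always takes a link of largest credit. By \eqref{eq:avg},
\begin{equation}\label{eq:z}
z_e(k+1)=(1-\eta)z_e(k)+c_e-u_e(k)=z_e(k)+\ell_e(k)-u_e(k).
\end{equation}
A helper in a pruned tree has one entering link and at least one leaving link. Since $c$ is balanced and $z(0)=c/\eta$, the first form of \eqref{eq:z} keeps the credit entering each helper at least as large as the credit leaving it. Summing over helpers gives
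\begin{equation}\label{eq:zbal}
z(\delta^-(X))\ge z(\delta^+(X))\qquad\text{for all }X\subseteq H .
\end{equation}

For $1\le j\le n-1$, let $\beta_j=m\nu(2m+5)^{n-1-j}$. Then $\beta_j\ge m\nu$ and $2\eta\beta_j\le\epsilon$. We prove by induction on $k$ that
\begin{equation}\label{eq:inv}
z\ge0,\qquad z(\delta^-(U))\ge\beta_{|U|}\quad\text{for every proper cut }U .
\end{equation}
This holds for $k=0$, since $c(\delta^-(U))/\eta\ge\epsilon/\eta\ge2\beta_1$. Assume it for slot $k$.

While a tree is growing, the unreached nodes form a proper cut. So a link into that cut exists, and the chosen link has credit at least $\beta_{n-1}/m=\nu$. Since $u_e(k)\le\nu$ and $\ell_e(k)\ge0$, the second form of \eqref{eq:z} gives $z(k+1)\ge0$.

Let $U$ be a proper cut of size $j$, and let $\zeta$ and $\zeta'$ be the credit entering $U$ on slots $k$ and $k+1$. If $\zeta>2\beta_j$, then
\[
\zeta'\ge(1-\eta)2\beta_j+\epsilon-m\nu\ge\beta_j .
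\]

Now suppose that $\zeta\le2\beta_j$. We claim that, for every nonempty $X\subsetneq U$, some link from $U\setminus X$ to $X$ has credit greater than $2\beta_j$. If $X$ contains a member, it is a proper cut, and $z(\delta^-(X))\ge\beta_{j-1}$. If $X\subseteq H$, then $U\setminus X$ is a proper cut. At most $2\beta_j$ of the credit entering $U\setminus X$ comes from outside $U$, and the rest comes from $X$. By \eqref{eq:zbal},
\[
z(\delta^-(X))\ge z(\delta^+(X))\ge\beta_{j-1}-2\beta_j .
\]
In both cases, at most $2\beta_j$ of the credit entering $X$ comes from outside $U$. So the links from $U\setminus X$ to $X$ have total credit at least $\beta_{j-1}-4\beta_j=(2m+1)\beta_j$. There are at most $m$ of them, and the claim follows.

Every link entering $U$ has credit at most $2\beta_j$. Apply the claim to the unreached part of $U$. It shows that a growing tree which has reached a node of $U$ never again takes a link entering $U$. Thus $T_s(k)$ enters $U$ at most once if $s\notin U$, and not at all if $s\in U$. By \eqref{eq:slack} and \eqref{eq:z},
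\[
\zeta'\ge\zeta-2\eta\beta_j+c(\delta^-(U))-\sum_{s\in S\setminus U}\nu_s\ge\zeta\ge\beta_j .
\]
This proves \eqref{eq:inv}.

Since $z\ge0$, \eqref{eq:z} gives $u_e(k)\le c_e+z_e(k)-z_e(k+1)$. Summing from $k_0$ to $k_1$ and using $z_e(k_0)\le c_e/\eta$ proves \eqref{eq:load}. \hfill$\blacksquare$

\end{document}
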